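# Topological Obstructions to Adjoint Matching in Controlled-Flow Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled-flow filters steer a diffusion that generates the forecast, and learn the steering by adjoint matching. Their consistency rests on one identity: the conditional mean of the lean adjoint gives the optimal control. We show that this identity can fail for topological reasons when the forecast has compact support, even if the support is connected and the base flow is exact. If the support has a $k$-dimensional hole at some scale, then for an open dense set of energies, every solution of the lean adjoint equation with a finite $k$-th moment is biased. The bias occurs at every transport time and almost every state, and no terminal condition removes it. A single bottleneck therefore makes adjoint matching inconsistent, and on a closed curve or a torus an unbiased adjoint has infinite loss. We also show that bounded fixed points give incorrect analysis means, and that regularization transfers the obstruction to exponentially rare trajectories. Spheres show that the moment condition is sharp among integer moments.

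***Keywords:*** data assimilation, adjoint matching, stochastic optimal control, manifold hypothesis, stochastic localization

## 1 Introduction

Distributions in scientific computing often occupy a small part of their state space. Dissipative dynamics draw uncertainty onto an attractor and fold it, and an ensemble represents it by finitely many points. Diffusion-based transports are attractive for data assimilation because they can generate such distributions without a Gaussian approximation.

The Ensemble Controlled-flow Filter (EnCF) of Li, Zhao and Li [1] uses a diffusion in this way. A base flow generates the forecast $\pi^{\mathrm f}$, and a control redirects it to the analysis $\pi^{\mathrm a}\propto e^{-J}\pi^{\mathrm f}$. The control is trained by adjoint matching [2], which carries $\nabla J$ backward through the linearized base dynamics and uses the result as a regression label.

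The consistency of this procedure [1, Theorem 4.1] relies on the optimal control being the fixed point of the regression. This is known when the base drift is regular up to the terminal time [2, 3]. For a forecast supported on an ensemble, an attractor or a manifold, the drift is singular there. One might expect a limiting argument to remove the regularity hypothesis, at least when the support is connected and $\nabla J$ therefore determines the analysis.

We prove that no such argument exists. Already for the uniform law on three quarters of a circle, observed directly in Gaussian noise, the optimal control is not a fixed point for almost every observation. The base flow cannot pull a path that spans the gap onto the support. Part of the derivative is then carried by trajectories whose probability tends to zero, and it is lost in the limit.

The results are the following.

1. **A topological obstruction.** A $k$-dimensional hole in the support rules out unbiased labels with a finite $k$-th moment, unless $e^{-J}$ lies in one fixed hyperplane (Theorem 4.1). The forecast is an arbitrary compactly supported law.
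2. **Errors in the analysis.** Under the same conditions, each bounded smooth fixed point gives the wrong analysis mean for almost every Gaussian reweighting of the forecast (Theorem 4.6).
3. **The effect of regularization.** With terminal variance $\varepsilon$, a bottleneck forces label variance at least $e^{c/\varepsilon}$ (Theorem 4.7). In a planar example with a polynomial log-Sobolev constant, ignoring an exponentially rare event leaves every iterate at total-variation distance at least $1/2$ from the analysis (Theorem 5.2).
4. **Sharpness.** On the unit sphere of $\mathbb R^n$, $n\ge3$, unbiased labels have a finite moment of order $n-1$, and generically none of order $n$ (Proposition 5.1).

## 2 Background and related work

Fix one assimilation cycle and write $\nu=\pi^{\mathrm f}$. Let $p_\tau$ be the law of $\alpha_\tau X+\beta_\tau G$, where $X\sim\nu$ and $G$ is an independent standard Gaussian. The schedule runs from $(\alpha_0,\beta_0)=(0,1)$ to $(\alpha_1,\beta_1)=(1,0)$. The memoryless base flow of [1, 2] is

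$$
d\tilde Z_\tau=f(\tilde Z_\tau,\tau)\,d\tau+\sigma_\tau\,dW_\tau,\qquad
f=\frac{\dot\alpha}{\alpha}z+\sigma^2\nabla\log p_\tau,\qquad
\sigma^2=2\beta^2\Big(\frac{\dot\alpha}{\alpha}-\frac{\dot\beta}{\beta}\Big).
\tag{2.1}
$$

Adjoint matching solves $\dot{\tilde a}=-\nabla f^{\mathsf T}\tilde a$ backward from $\tilde a_1=\nabla J(\tilde Z_1)$ along controlled trajectories. It then regresses the control onto $-\sigma^2\tilde a$.

Existing guarantees concern regular base flows. The fixed point is identified in [2] and related to the stochastic maximum principle in [3]. The lean adjoint is bounded in [4] for strongly log-concave base laws. A related policy iteration converges for Lipschitz scores under strong regularization [5]. Derivative bounds for diffusion transports are known for log-concave laws and their perturbations [6, 7].

On the negative side, pathwise derivatives of discontinuous simulators are classically known to be biased [8], and stiff simulators show the same effect at finite sample size [9]. Separated modes or a mismatch of topology force large Lipschitz or bi-Lipschitz constants on generative maps [10, 11]. Those results concern the worst-case size of a derivative, which does not determine whether its mean is correct. To our knowledge, bias of adjoint matching for connected supports has not been established before.

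Our proof uses three earlier ideas. The first is the identification of diffusion models with stochastic localization [12, 13]. The second is that late-time denoising resembles gradient descent on the squared distance to the data [14]. The third is that pullbacks of closed forms obstruct Sobolev approximation of manifold-valued maps [15]. The main new estimate confines all trajectories of the stochastic flow simultaneously, for infinite time, without any regularity of $\nu$.

## 3 Adjoint matching for singular forecasts

Throughout, $\nu$ has compact support $S\subset\{|x|\le R\}\subset\mathbb R^n$. We write $\operatorname{dist}(x)$ for the distance to $S$, and $S^r=\{\operatorname{dist}<r\}$. Matrix norms are operator norms.

### 3.1 The base flow in precision time

Define

$$
K_t(z)=\log\int e^{\langle x,z\rangle-t|x|^2/2}\,\nu(dx),\qquad
\nu_{t,z}(dx)=e^{\langle x,z\rangle-t|x|^2/2-K_t(z)}\,\nu(dx).
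$$

Let $m_t(z)$ and $\Gamma_t(z)=\nabla m_t(z)$ be the mean and covariance of $\nu_{t,z}$. Then $|m|\le R$ and $0\preceq\Gamma\preceq R^2I$.

The substitution $t=\alpha^2/\beta^2$, $Z=\alpha\tilde Z/\beta^2$ leaves the adjoint-matching loss unchanged. It turns the controlled version of (2.1) into

$$
dZ_t=[m_t(Z_t)+u(t,Z_t)]\,dt+dW_t,\qquad Z_0=0,\quad 0\le t<\infty.
\tag{3.1}
$$

Set $\xi_t=Z_t/t$. The output of the flow is $X=\lim_{t\to\infty}\xi_t$.

We denote by $\mathbb Q^u_{t,z}$ the law of (3.1) started at $(t,z)$, and put $\mathbb P_{t,z}=\mathbb Q^0_{t,z}$. The corresponding expectations are $\mathbb E^u_{t,z}$ and $\mathbb E_{t,z}$. Subscripts are omitted for the start $(0,0)$.

The function $e^{K}$ solves the backward heat equation, and the base flow is the associated Doob transform. Its transition density is

$$
p(t,z;s,z')=e^{K_s(z')-K_t(z)}\,\mathcal N(z';z,(s-t)I).
\tag{3.2}
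$$

Equivalently, under $\mathbb P_{t,z}$,

$$
Z_s=z+(s-t)X+B_{s-t},\qquad X\sim\nu_{t,z},
\tag{3.3}
$$

where $B$ is a Brownian motion independent of $X$. The drift satisfies

$$
\partial_tm+(m\cdot\nabla)m+\tfrac12\Delta m=0.
\tag{3.4}
$$

For $F\in C(S)$, let $h_F(t,z)=\int F\,d\nu_{t,z}$. By (3.3), $h_F(s,Z_s)$ is a martingale of the base flow that converges to $F(X)$. For $F=e^{-J}$, the optimal control and its path law are

$$
u^\star=\nabla\log h_F,\qquad
\frac{d\mathbb Q^\star_{t,z}}{d\mathbb P_{t,z}}=\frac{F(X)}{h_F(t,z)}.
\tag{3.5}
$$

The total drift $m^\star=m+u^\star$ is the base drift associated with $\pi^{\mathrm a}$. In particular, $u^\star$ is smooth, is bounded by $2R$, and produces exactly the analysis law.

### 3.2 Lean adjoints and fixed points

Along any continuous path, let $M_{t,s}$ solve

$$
\partial_sM_{t,s}=\Gamma_s(Z_s)M_{t,s},\qquad M_{t,t}=I.
$$

Then $\|M_{t,s}^{\pm1}\|\le e^{R^2(s-t)}$. On base trajectories, $M_{t,s}$ is the Jacobian of $Z_t\mapsto Z_s$ with the noise held fixed.

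A schedule with $\beta_1^2=\varepsilon>0$ stops (3.1) at $T=1/\varepsilon$ and outputs $\xi_T$. This is also the exact base flow for the forecast $\nu*\mathcal N(0,\varepsilon I)$, so it covers small model noise. The regression label is

$$
a_t^T=-T^{-1}M_{t,T}^{\mathsf T}\nabla J(\xi_T).
\tag{3.6}
$$

For the unregularized schedule we allow any terminal condition, so that the results do not depend on how the limit is taken.

**Definition 3.1 (Lean adjoint).** A *lean adjoint* is a family $(a_t)_{t\ge0}$, where $a_t$ is an $\mathbb R^n$-valued Borel function of $(Z_s)_{s\ge t}$, such that $a_t=M_{t,s}^{\mathsf T}a_s$ for $t\le s$. A bounded smooth control $u$ is a *fixed point* for $a$ if $\mathbb E^u|a_0|<\infty$ and

$$
\mathbb E^u[a_t\mid Z_t]=u(t,Z_t)\qquad\text{for all }t>0.
$$

The standard choice is $a_t=\lim_Ta_t^T$, set to zero where the limit does not exist. For bounded $u$, a finite loss $\mathbb E^u\int|u-a_t|^2dt$ requires $\mathbb E^u|a_0|^2<\infty$.

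### 3.3 Holes in the forecast support

**Definition 3.2 (Hole).** Let $k\ge1$. The set $S$ has a *$k$-hole of radius $\rho>0$* if there are $r>\rho$, a smooth closed $k$-form $\omega$ on $S^r$, and a smooth $k$-chain $c$ in $S^r$ such that

$$
\omega=0\text{ on }S^\rho,\qquad \partial c\subset S^\rho,\qquad \int_c\omega\ne0.
$$

Thus $c$ represents a nonzero class in $H_k(S^r,S^\rho;\mathbb R)$. The condition depends on how $S$ sits in space, and a contractible set can satisfy it.

Call two distinct points $x^\pm\in S$ a *bottleneck* if two conditions hold. The pair is a strict local minimizer of $|x-x'|$ on $S\times S$, and the closed ball with diameter $[x^-,x^+]$ meets $S$ only at $x^\pm$. Examples are the tips of a circular arc longer than a semicircle and the waist of a peanut-shaped curve.

**Proposition 3.3 (Sources of holes).**

(a) A disconnected $S$ has a $1$-hole.

(b) A bottleneck gives a $1$-hole of every radius $\rho<|x^+-x^-|/2$.

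(c) A closed smooth submanifold with $H_{k-1}(S;\mathbb R)\neq0$, $k\ge2$, has a $k$-hole.

The proof is in Appendix A.1. Holes enter the analysis only through the next inequality.

**Lemma 3.4 (Holes force expansion).** Suppose $S$ has a $k$-hole, with $\rho$ and $r$ as above. There are $\eta\in(0,\rho)$, $c_0>0$ and a ball $\mathcal B$ with the following property. Let $\Psi:\mathcal B\to\mathbb R^n$ be smooth, and joined to the identity by a continuous homotopy $\Psi_\theta$ with

$$
\operatorname{dist}(\Psi_\theta(p))\le\operatorname{dist}(p)+2\eta\qquad\text{for all }\theta\text{ and }p\in\mathcal B.
$$

Then

$$
\int_{\mathcal B}\|D\Psi(p)\|^k\,\mathbf 1\{\rho\le\operatorname{dist}(\Psi(p))<r\}\,dp\ge c_0.
\tag{3.7}
$$

*Proof.* Choose $\eta<\rho$ so that $\operatorname{dist}+3\eta<r$ on $c$ and $\operatorname{dist}+3\eta<\rho$ on $\partial c$. Let $\mathcal B$ contain the closed $\eta$-neighborhood of $c$.

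For $|w|\le\eta$, the image of $c$ under $\Psi^w=\Psi(\cdot+w)$ is homologous to $c$ in the pair $(S^r,S^\rho)$. Stokes' theorem gives $\int_c(\Psi^w)^*\omega=\int_c\omega$. These images lie in one compact subset of $S^r$, on which $\omega$ is bounded. Hence, with $\mu_c$ the mass measure of $c$,

$$
\Big|\int_c\omega\Big|\le C\int\|D\Psi(p+w)\|^k\,\mathbf 1\{\rho\le\operatorname{dist}(\Psi(p+w))<r\}\,\mu_c(dp).
$$

Averaging over $|w|\le\eta$ proves (3.7). ∎

## 4 Theory

We first show that a hole makes the labels biased. We then transfer the bias to the analysis produced by a fixed point, and finally examine the regularized flow.

We use two published facts about smooth vector-valued solutions of parabolic systems.

- **Backward uniqueness** [16, Theorem 5.1]. Suppose that $|\partial_tv+\frac12\Delta v|\le C(|v|+|\nabla v|)$ and $|v|\le Ce^{C|z|^2}$ on $[t_1,t_2]\times\mathbb R^n$. If $v(t_1,\cdot)=0$, then $v=0$.
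- **Spatial analyticity** [17]. Suppose that $\partial_tv+\frac12\Delta v=N(t,z,v,\nabla v)$ on an open set, with $N$ real-analytic. Then $v$ is real-analytic in $z$.

### 4.1 Inconsistency in the ideal limit

**Theorem 4.1 (Topological obstruction).** Suppose $S$ has a $k$-hole. There is a nonzero finite signed measure $\lambda$ on $S$, depending only on $\nu$ and $k$, with the following property. Let $J\in C(S)$, let $a$ be any lean adjoint with $\mathbb E|a_0|^k<\infty$, and let $t>0$.

(i) If $\int e^{-J}d\lambda\ne0$, then $\mathbb E^\star_{t,z}a_t\ne u^\star(t,z)$ for almost every $z$.

(ii) If $\int J\,d\lambda\ne0$, then $\mathbb E_{t,z}a_t\ne-\nabla_z\mathbb E_{t,z}J(X)$ for almost every $z$.

By (3.5), the moment condition is the same under $\mathbb P$ and $\mathbb Q^\star$. For $k=1$, part (i) says that the optimal control is not a fixed point. For $k=2$, it says that the optimal control is not a fixed point of finite loss. Part (ii) concerns the first training step from the zero control, where the label is the gradient obtained by backpropagation through the sampler.

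The exceptional energies form a closed nowhere dense set. They are also exceptional among standard observation models.

**Corollary 4.2 (Gaussian observations).** Let $J(x)=|\mathcal H(x)-y|^2/(2\gamma^2)$ with $\gamma>0$.

(a) If $\mathcal H$ is continuous and injective on $S$, then Theorem 4.1(i) applies for almost every $y$.

(b) For $\mathcal H(x)=Hx$, with any positive number of rows, it applies for almost every $(H,y)$.

*Proof.* In (a), $y\mapsto\int e^{-J}d\lambda$ is a Gaussian convolution of the nonzero measure $\mathcal H_\sharp\lambda$. It is real-analytic and not identically zero, so its zero set is null.

In (b), the integral is real-analytic in $(H,y)$. By Fourier uniqueness, some one-dimensional projection of $\lambda$ is nonzero. Taking this projection as the first row of $H$ shows that the integral is not identically zero. ∎

Part (a) includes two sensors used in [1]: the arctangent, and the magnitude sensor with its weak linear channel.

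To prove the theorem, fix a starting time $t$ and drive all base trajectories with the same Brownian motion. Let $Z_s(p)$ be the solution with $Z_t(p)=tp$, and put $\xi_s(p)=Z_s(p)/s$. These maps are smooth in $p$, and $\xi_t$ is the identity.

**Lemma 4.3 (Simultaneous confinement).** Fix $\eta>0$ and a ball $\mathcal B$. For every sufficiently large $t$, the following holds with probability at least $1/2$. For all $p\in\mathcal B$ and all $s\ge t$, every point of the segment from $\xi_s(p)$ to $m_s(Z_s(p))$ lies within distance $\operatorname{dist}(p)+\eta$ of $S$.

The proof is in Appendix A.2. Uniformity in $p$ is essential, because the starting points that matter depend on the noise and have vanishing measure.

Let $\mathcal R_k$ be the set of $F\in C(S)$ for which some lean adjoint $a$ satisfies, for all sufficiently large $t$,

$$
z\mapsto\mathbb E_{t,z}|a_t|^k\ \text{ is locally bounded},\qquad
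\mathbb E_{t,z}a_t=\nabla h_F(t,z)\ \text{ for all }z.
\tag{4.1}
$$

This set is a linear subspace of $C(S)$.

**Proposition 4.4.** If $S$ has a $k$-hole, then $\mathcal R_k$ is not dense in $C(S)$.

*Proof.* Take $\eta$, $c_0$ and $\mathcal B$ from Lemma 3.4, and suppose that $\mathcal R_k$ is dense. Choose $F=(F_1,\dots,F_n)\in\mathcal R_k^n$ with $|F(x)-x|\le\eta$ on $S$. Then $|h_F-m|\le\eta$ everywhere. Fix $t$ so large that Lemma 4.3 applies and (4.1) holds for each $F_i$ from time $t$ onward. Define the random smooth maps

$$
\Psi_s(p)=h_F(s,Z_s(p)),\qquad p\in\mathcal B,\quad s\ge t.
$$

On the event of Lemma 4.3, every $\Psi_s$ satisfies the hypothesis of Lemma 3.4. The homotopy follows the flow from $p$ to $\xi_s(p)$, then the segment to $m_s(Z_s(p))$, and then the segment to $\Psi_s(p)$. Thus, with probability at least $1/2$,

$$
\int_{\mathcal B}\|D\Psi_s\|^k\,\mathbf 1\{\operatorname{dist}(\Psi_s)\ge\rho\}\,dp\ge c_0\qquad\text{for all }s\ge t.
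\tag{4.2}
$$

Let $a^i$ be the lean adjoint associated with $F_i$. By the Markov property and (4.1),

$$
\nabla\Psi_s^i(p)=t\,M_{t,s}^{\mathsf T}\nabla h_{F_i}(s,Z_s(p))
=t\,\mathbb E_{t,tp}[a^i_t\mid\mathcal F_s].
$$

For each $p$, this martingale converges in $L^k$ as $s\to\infty$. Its $L^k$ norm is bounded uniformly in $s$ and $p\in\mathcal B$. Hence $D\Psi_s$ converges in $L^k(\mathbb P\otimes dp)$. Choose $s_j\to\infty$ along which the increments are summable in this norm. Then, almost surely,

$$
\sup_j\|D\Psi_{s_j}\|\in L^k(\mathcal B).
$$

Also, almost surely and for almost every $p$, $\Psi_s(p)$ converges to a point of $F(S)$. Since $F(S)$ lies in the open set $S^\rho$, the indicator in (4.2) is eventually zero. By dominated convergence, the integral in (4.2) tends to zero along $s_j$ almost surely. This is a contradiction. ∎

The next lemma shows that the bias cannot be confined to late times or to part of the state space. Its proof is in Appendix A.3.

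**Lemma 4.5 (Propagation).** Let $F\in C(S)$, and let $a$ be a lean adjoint with $\mathbb E_{t_0,z_0}|a_{t_0}|^k<\infty$ for some $(t_0,z_0)$. Suppose that for some $t>t_0$, the identity $\mathbb E_{t,z}a_t=\nabla h_F(t,z)$ holds on a set of $z$ of positive measure. Then $F\in\mathcal R_k$.

*Proof of Theorem 4.1.* By Proposition 4.4 and the Hahn–Banach theorem, some nonzero finite signed measure $\lambda$ annihilates $\mathcal R_k$. Part (ii) follows from Lemma 4.5 with $F=-J$.

For (i), let $F=e^{-J}$, and set $F(X)=0$ on paths where $\xi_s$ has no limit in $S$. Since $F(X)$ depends only on the tail of the path, $F(X)a_t$ is a lean adjoint with a finite $k$-th moment. By (3.5),

$$
\mathbb E^\star_{t,z}a_t=u^\star(t,z)\iff\mathbb E_{t,z}[F(X)a_t]=\nabla h_F(t,z).
$$

If this held on a set of positive measure, Lemma 4.5 would give $F\in\mathcal R_k$, and hence $\int F\,d\lambda=0$. ∎

### 4.2 Fixed points and the analysis mean

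A nonoptimal control could in principle still produce the correct terminal law, so we now examine the output of a fixed point.

The measure $\nu_{t,z}$ is the forecast reweighted by a direct Gaussian observation with value $z/t$ and variance $1/t$. Up to a shift of time and space, its base flow is (3.1) restarted at $(t,z)$. A fixed point therefore defines an analysis for every forecast in this family. The mean of that analysis is $\mathbb E^u_{t,z}X$, whereas the Bayesian mean is $m^\star_t(z)$.

**Theorem 4.6 (Incorrect analysis means).** Suppose $S$ has a $k$-hole and $\int e^{-J}d\lambda\neq0$. Let $u$ be a fixed point for a lean adjoint with $\mathbb E^u|a_0|^k<\infty$. Then for every $t>0$ and almost every $z$,

$$
\mathbb E^u_{t,z}X\ne\frac{\int x\,e^{-J(x)}\,\nu_{t,z}(dx)}{\int e^{-J(x)}\,\nu_{t,z}(dx)}.
$$

*Proof.* Write $u_t=u(t,Z_t)$. The Markov property gives $u_t=\mathbb E^u[a_t\mid\mathcal F_t]$. Since $\dot a=-\Gamma a$,

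$$
\mathbb E^u[u_s\mid\mathcal F_t]=u_t-\mathbb E^u\Big[\int_t^s\Gamma_\theta u_\theta\,d\theta\,\Big|\,\mathcal F_t\Big].
$$

By (3.4), $dm_t(Z_t)=\Gamma_t(u_t\,dt+dW_t)$. So the total drift $b=m+u$ is a bounded martingale along the controlled flow. It converges, and (3.1) shows that $\xi_t$ has the same limit. As $Z_t$ has a positive density, $\mathbb E^u_{t,z}X=b(t,z)$ for almost every $z$. Itô's formula also shows that $b$ solves (3.4).

The drift $m^\star$ solves (3.4) as well. The difference $v=b-m^\star$ is therefore bounded, is real-analytic in $z$, and satisfies

$$
\partial_tv+\tfrac12\Delta v+(b\cdot\nabla)v+(v\cdot\nabla)m^\star=0,
$$

where $b$ and $\nabla m^\star$ are bounded.

Suppose the conclusion fails at time $t$. Then $v(t,\cdot)=0$ by analyticity, and backward uniqueness gives $u=u^\star$ on $[t,\infty)$. Choose $z_0$ with $\mathbb E^\star_{t,z_0}|a_t|^k<\infty$. The fixed-point identity at time $t+1$ allows us to apply Lemma 4.5 to $e^{-J(X)}a$, starting from $(t,z_0)$. It gives $e^{-J}\in\mathcal R_k$, contrary to $\int e^{-J}d\lambda\ne0$. ∎

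### 4.3 Regularization and rare trajectories

For finite $T$, the optimal path law is $\mathbb Q^\star_T\propto e^{-J(\xi_T)}\mathbb P$. Differentiation under the expectation shows that the labels (3.6) are unbiased. The obstruction now appears in their tails.

**Theorem 4.7 (Exponentially large moments).** Suppose $S$ has a $k$-hole of radius $\rho$. Let $J(x)=|x-y|^2/(2\gamma^2)$, with $y$ in a fixed ball $\mathcal Y$, and let $A_T=\{\operatorname{dist}(\xi_T)\ge\rho\}$. For each $t\ge0$ there is $c>0$ such that, for all large $T$,

$$
\int_{\mathcal Y}\mathbb E^\star_T\big[|a_t^T|^k\mathbf 1_{A_T}\big]\,dy\ge c,
\qquad
\sup_{y\in\mathcal Y}\mathbb Q_T^\star(A_T)\le e^{-(\rho^2/2-o(1))T}.
\tag{4.3}
$$

Consequently, for every $\kappa>k$,

$$
\int_{\mathcal Y}\mathbb E^\star_T|a_t^T|^\kappa\,dy\ge
\exp\Big[\Big(\frac\kappa k-1\Big)\Big(\frac{\rho^2}2-o(1)\Big)T\Big].
$$

*Proof.* Take $\eta$ and $\mathcal B$ from Lemma 3.4, and fix a starting time $t_1$ for which Lemma 4.3 applies. On the event of that lemma, the map $p\mapsto\xi_T(p)$ satisfies (3.7). Its derivative is $t_1M_{t_1,T}/T$. The density of $\xi_{t_1}$ is bounded below on $\mathcal B$, so taking expectations gives

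$$
\mathbb E\big[\|M_{t_1,T}/T\|^k\,\mathbf 1\{\rho\le\operatorname{dist}(\xi_T)<r\}\big]\ge c.
$$

The same holds with $t$ in place of $t_1$, because the two Jacobians differ by a bounded factor with bounded inverse.

On the event in this expectation, $d\mathbb Q_T^\star/d\mathbb P$ is bounded below, uniformly in $T$ and $y\in\mathcal Y$. Projection onto a top singular vector shows that

$$
\int_{\mathcal Y}|M^{\mathsf T}(\xi-y)|^k\,dy\ge c\|M\|^k\qquad\text{for all }M\text{ and }\xi.
$$

This proves the first bound in (4.3).

For the second, $d\mathbb Q^\star_T/d\mathbb P$ is uniformly bounded above, and $\operatorname{dist}(\xi_T)\le|B_T|/T$ by (3.3). The moment bound follows from Hölder's inequality. ∎

In particular, a bottleneck of width $w$ forces the second moment of the labels, averaged over the observation, to be at least $\exp[(w^2/8-o(1))/\varepsilon]$.

## 5 Examples

We begin with forecasts for which the labels behave well. We then consider the ensemble forecast, and finally a connected forecast with a large analysis error.

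### 5.1 Convex supports and spheres

**Proposition 5.1 (Unbiased labels).** Let $J\ge0$ be $C^1$ with bounded gradient. Suppose that one of the following holds.

(a) $\nu\propto e^\psi\nu_0$, where $\nu_0$ is compactly supported and log-concave, $\psi$ is Lipschitz, and $1<\kappa<\infty$.

(b) $\nu$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge3$, and $\kappa=n-1$.

Then $u^\star$ is a fixed point for a lean adjoint with a finite $\kappa$-th moment. Moreover, $\sup_{T\ge1}\mathbb E_T^\star|a_0^T|^\kappa<\infty$.

The proof is in Appendix A.4. Part (a) uses covariance bounds of the kind found in [6, 7], and part (b) shows that nonconvexity alone causes no bias. The sphere has an $n$-hole, so Theorem 4.1 generically excludes a moment of order $n$. On spheres it therefore identifies exactly which integer moments are possible.

### 5.2 The ensemble forecast

Let $\nu=N^{-1}\sum_j\delta_{x_j}$, as in the empirical base drift of [1]. By (3.3), the weight in $\nu_{s,Z_s}$ of each member $x_j\neq X$ is at most

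$$
\exp\big(-s|x_j-X|^2/2+\langle x_j-X,B_s\rangle\big).
$$

Hence $\int_0^\infty\|\Gamma_s\|\,ds<\infty$ almost surely, and $a_t^T\to0$. With the unregularized schedule, training from the zero control never moves, and the analysis equals the forecast for every observation.

### 5.3 A connected forecast with a large analysis error

Let $T$ be large and $\ell=T^2$. Let $\nu$ be normalized arclength on the planar arc

$$
S=\big([0,\ell]\times\{-1,0,1\}\big)\cup\big(\{0\}\times[-1,0]\big)\cup\big(\{\ell\}\times[0,1]\big).
$$

It consists of three horizontal strands and two connectors. Fix a smooth quantizer $q:\mathbb R\to[-1,1]$ with bounded derivatives, equal to $j$ on $[j-\frac14,j+\frac14]$ for $j=-1,0,1$. Observing the value zero for $q(x_2)+\mathcal N(0,1/9)$ gives

$$
J(x)=\tfrac92q(x_2)^2,\qquad
\pi_T^{\mathrm f}=\nu*\mathcal N(0,I/T),\qquad
\pi^{\mathrm a}_T\propto e^{-J}\pi_T^{\mathrm f}.
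$$

Let $\mathcal U$ be the class of bounded Borel controls with $|u|\le\sqrt T$ for $t\ge1$, and let $\Pi$ be the pointwise projection enforcing this bound. We model the omission of rare trajectories by the update

$$
(\mathcal Tu)(t,z)=\Pi\,\mathbb E^u_{t,z}\big[a_t^T\,\mathbf 1\{\operatorname{dist}(\xi_T)<\tfrac14\}\big].
$$

The iterates are $u_0=0$ and $u_{i+1}=(1-\theta_i)u_i+\theta_i\mathcal Tu_i$, with arbitrary $\theta_i\in[0,1]$.

**Theorem 5.2 (Failure despite isoperimetry).** For all sufficiently large $T$:

(i) $\pi_T^{\mathrm a}$ has log-Sobolev constant $O(T^4)$, and its log-density has Hessian $O(T^2)$.

(ii) The optimal control belongs to $\mathcal U$. The discarded event has probability $O(e^{-T/32})$ under both $\pi^{\mathrm f}_T$ and $\pi^{\mathrm a}_T$.

(iii) If $u$ is any iterate or any fixed point of $\mathcal T$, then $\mathrm{TV}(\mathrm{Law}_{\mathbb Q^u}(\xi_T),\pi_T^{\mathrm a})\ge1/2$.

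The proof is in Appendix A.5. By (i), the Langevin algorithm samples this analysis in a number of steps polynomial in $T$ [18]. The failure in (iii) is therefore not caused by slow mixing of the analysis law.

## 6 Discussion

The validity of adjoint matching depends on the geometry of the forecast as well as on the smoothness of the energy. The $k$-th moment of the labels controls how the base flow stretches $k$-dimensional volume, and a hole traps some of that volume away from the support. The resulting bias persists with an exact base drift, exact regression and no time discretization.

The obstruction is specific to pathwise differentiation. The likelihood-ratio identity

$$
\nabla h_F(t,z)=\mathbb E_{t,z}\big[F(X)(X-m_t(z))\big]
$$

holds for every compactly supported forecast and has a bounded integrand. This favors labels built from energy values, in the spirit of [19], for multimodal or folded forecasts.

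Several questions remain open. We have not proved a general converse; we conjecture that generic smooth forecasts on closed manifolds without a $1$-hole admit unbiased labels. Theorem 4.1 does not quantify the bias, and Theorem 4.6 does not assert that a fixed point exists. Theorem 5.2 concerns population regression with a rare event removed. It does not describe how a particular network extrapolates, so it does not contradict the experiments of [1].

## Appendix A Deferred proofs

### A.1 Proof of Proposition 3.3

(a) Split $S$ into two disjoint nonempty compact sets, and let $\rho$ be less than half their distance. Choose a smooth $\chi$ equal to $0$ and $1$ on their respective $\rho$-neighborhoods. Take $\omega=d\chi$, let $c$ be a segment joining the two sets, and take $r$ large.

(b) Let $x^0$ be the midpoint of the bottleneck and $r_0=|x^+-x^-|/2$. Choose compact neighborhoods $U^\pm$ of $x^\pm$ in $S$ such that $(x^+,x^-)$ is the unique closest pair in $U^+\times U^-$. Let $d_\pm$ be the distance to $U^\pm$. Then $d_++d_-\ge2r_0$ everywhere, and $\max(d_+,d_-)>r_0$ except at $x^0$.

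The only nearest points to $x^0$ in $S$ are $x^\pm$. Hence $\operatorname{dist}=\min(d_+,d_-)>\rho$ on a small closed ball $V$ centered at $x^0$. By compactness, there is $\delta>0$ with $\max(d_+,d_-)\ge r_0+4\delta$ on $\partial V$. Put $r=r_0+\delta$. Then

$$
|d_--d_+|\ge3\delta\qquad\text{on }\partial V\cap S^r.
$$

Choose a smooth $g$ within $\delta$ of $d_--d_+$. Choose a smooth $\chi$ equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[\delta,\infty)$. Define $\omega=d(\chi\circ g)$ on $V\cap S^r$, and $\omega=0$ elsewhere in $S^r$.

This form vanishes near $\partial V\cap S^r$, so it is smooth and closed. It also vanishes on $S^\rho$. The segment $c=[x^-,x^+]$ lies in $S^r$, and $d_--d_+$ has opposite signs at its two intersections with $\partial V$. Thus $\int_c\omega=1$.

(c) By de Rham's theorem, some closed $(k-1)$-form on $S$ has a nonzero integral over a cycle. Pull it back to a tubular neighborhood, and multiply by a cutoff equal to one on $S^\rho$ for small $\rho$. Let $\omega$ be the differential of the result, let $c$ be a cone over the cycle, and take $r$ large. Stokes' theorem gives $\int_c\omega\ne0$. ∎

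### A.2 Proof of the confinement lemma

Consider the smoothed squared distance

$$
\Phi_s(p)=-\frac1s\log\int e^{-s|x-p|^2/2}\,\nu(dx).
$$

It has three properties.

First, $\nabla\Phi_s(p)=p-m_s(sp)$ and $\nabla^2\Phi_s=I-s\Gamma_s\preceq I$.

Second, $L^s(\nu)$ norms increase with $s$, so $\Phi_s$ decreases to $\operatorname{dist}^2/2$. The convergence is locally uniform by Dini's theorem.

Third, for every $p'$ on the segment from $p$ to $m_s(sp)$,

$$
\operatorname{dist}(p')^2\le\int|x-p'|^2d\nu_{s,sp}\le\int|x-p|^2d\nu_{s,sp}
=2\Phi_s(p)-\frac2sD_{\mathrm{KL}}(\nu_{s,sp}\|\nu)\le2\Phi_s(p).
$$

It therefore suffices to show that, with probability at least $1/2$,

$$
\Phi_s(\xi_s(p))\le\Phi_t(p)+Ct^{-1/8}\qquad\text{for all }p\in\mathcal B,\ s\ge t.
\tag{A.1}
$$

Here and below, $C$ depends only on $R$, $\mathcal B$ and $n$.

Use the logarithmic time $\tau=\log(s/t)$, and set

$$
x(\tau)=\xi_s(p),\qquad \varphi(\tau)=\Phi_s(x(\tau)),\qquad
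g(\tau)=\nabla\Phi_s(x(\tau)),\qquad \zeta(\tau)=\int_t^s\frac{dW_\theta}\theta.
$$

Then $dx=-g\,d\tau+d\zeta$, and $\zeta$ does not depend on $p$.

Put $h_j=(te^j)^{-1/8}$. By Doob's inequality, the oscillation of $\zeta$ on $[j,j+1]$ exceeds $h_j^2$ with probability at most $C(te^j)^{-1/2}$. For large $t$, none of these events occurs with probability at least $1/2$, and then $|\zeta|\le1$. The rest of the argument is deterministic. Since $(x-\zeta)'=-(x-\zeta)+m-\zeta$, both $x$ and $g$ are bounded by $C$.

Fix $j$ and write $h=h_j$. For $j\le\theta\le\tau\le j+1$ with $\tau-\theta\le h$, monotonicity in $s$ and the Hessian bound give

$$
\begin{aligned}
\varphi(\tau)&\le\varphi(\theta)+\langle g(\theta),x(\tau)-x(\theta)\rangle+\tfrac12|x(\tau)-x(\theta)|^2\\
&\le\varphi(\theta)-\Big\langle g(\theta),\int_\theta^\tau g\Big\rangle+Ch^2.
\end{aligned}
\tag{A.2}
$$

In particular,

$$
\varphi(\tau)\le\varphi(\theta)+Ch.
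\tag{A.3}
$$

The inner product in the last line of (A.2) can have either sign, but its integral is nonnegative:

$$
\int_{\tau-h}^\tau\Big\langle g(\theta),\int_\theta^\tau g\Big\rangle d\theta
=\frac12\Big|\int_{\tau-h}^\tau g\Big|^2.
$$

Thus $\varphi(\tau)\le h^{-1}\int_{\tau-h}^\tau\varphi+Ch^2$ on $[j+h,j+1]$. On this interval, the weighted average

$$
\bar\varphi(\tau)=\frac2{h^2}\int_{\tau-h}^\tau(\theta-\tau+h)\,\varphi(\theta)\,d\theta
$$

satisfies

$$
\bar\varphi'(\tau)=\frac2h\Big(\varphi(\tau)-\frac1h\int_{\tau-h}^\tau\varphi\Big)\le Ch.
$$

By (A.3), $\varphi(\tau)\le\bar\varphi(\tau)+Ch$ and $\bar\varphi(j+h)\le\varphi(j)+Ch$. Using (A.3) directly on $[j,j+h]$, we obtain $\varphi\le\varphi(j)+Ch_j$ on all of $[j,j+1]$. Summing over $j$ proves (A.1). ∎

### A.3 Proof of the propagation lemma

For $t_0<s<s'$, Cauchy–Schwarz gives

$$
\frac{|z'-z_0|^2}{s'-t_0}\le\frac{|z-z_0|^2}{s-t_0}+\frac{|z'-z|^2}{s'-s}.
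$$

Combining this with (3.2) and $|K_s(z)|\le R|z|+sR^2/2$, we find

$$
p(s,z;s',z')\le Ce^{C|z|^2}\,p(t_0,z_0;s',z'),
\tag{A.4}
$$

locally uniformly in $s\in(t_0,s')$. The matrices $M^{\pm1}$ are bounded on finite time intervals. The Markov property at $s'$ therefore gives $\mathbb E_{s,z}|a_s|^k\le Ce^{C|z|^2}$ for every $z$, locally uniformly in $s>t_0$.

Set $D(s,z)=\nabla h_F(s,z)-\mathbb E_{s,z}a_s$. It satisfies a bound of the same form. Differentiating $h_F(s,z)=\mathbb E_{s,z}h_F(s',Z_{s'})$ and using Definition 3.1 yields

$$
D(s,z)=\mathbb E_{s,z}\big[M_{s,s'}^{\mathsf T}D(s',Z_{s'})\big].
$$

For smooth compactly supported terminal data, the right side is the Feynman–Kac solution of

$$
\partial_sD+\tfrac12\Delta D+(m\cdot\nabla)D+\Gamma D=0.
\tag{A.5}
$$

Approximate $D(s',\cdot)$ by such data in $L^1(p(t_0,z_0;s',z')\,dz')$. By (A.4), the solutions converge locally uniformly. Thus $D$ solves (A.5) in distributions, and is smooth by interior parabolic regularity.

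The coefficients of (A.5) are bounded and real-analytic. Since $D(t,\cdot)$ vanishes on a set of positive measure, it vanishes identically. Backward uniqueness gives $D(s,\cdot)=0$ for all $s\ge t$, which is (4.1). ∎

### A.4 Proof of Proposition 5.1

We first show that it suffices to prove

$$
\sup_s\mathbb E\big(\|\Gamma_s(Z_s)\|\,\|M_{0,s}\|\big)^\kappa<\infty.
\tag{A.6}
$$

Let $F=e^{-J}$. Then

$$
|\nabla h_F|=|\operatorname{Cov}_{\nu_{s,z}}(F(x),x)|\le\sqrt n\operatorname{Lip}(F)\|\Gamma_s\|.
$$

So the martingale $M_{t,s}^{\mathsf T}\nabla h_F(s,Z_s)$ is bounded in $L^\kappa$, and it converges there because $\kappa>1$. Its limit divided by $F(X)$ is a lean adjoint, for which $u^\star$ is a fixed point by (3.5). The bound on $a_0^T$ follows from $M_{0,T}=I+\int_0^T\Gamma_sM_{0,s}\,ds$ and Minkowski's inequality, since $d\mathbb Q_T^\star/d\mathbb P$ is uniformly bounded.

(a) For $s\ge1$, the measure $\mu=(\nu_0)_{s,z}$ is $s$-strongly log-concave, so its Poincaré constant is at most $1/s$. The density $w=d\nu_{s,z}/d\mu$ is Lipschitz on $S$, uniformly in $(s,z)$. Hence $\|w-1\|_{L^2(\mu)}\le Cs^{-1/2}$.

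A centered linear functional $L$ of unit norm satisfies $\int L^2d\mu\le1/s$ and $\int L^4d\mu\le C/s^2$. Therefore

$$
\|\Gamma_s\|\le\sup_L\int L^2w\,d\mu\le s^{-1}+Cs^{-3/2}.
$$

Gronwall's inequality gives $\|M_{0,s}\|\le C(1+s)$, and (A.6) follows.

(b) Here $m_s(z)=b(r)z/r$, where $r=|z|$, $0\le b\le1$ and $b'>0$. The eigenvalues of $\Gamma$ are $b'$ and $b/r$. The product formula for Bessel functions [20, §15.41] gives

$$
\frac{b(r)}r=\sum_i\frac{2}{r^2+j_i^2},
$$

where the $j_i$ are the positive zeros of the Bessel function of order $n/2-1$. Thus $b/r$ decreases, and $\|\Gamma\|=b/r$.

Let $\phi$ be the solution, regular at the origin, of

$$
\big(r^{n-1}(\tfrac12\phi'+b\phi)\big)'=r^{n-1}b'\phi,\qquad\phi(0)=1.
$$

As a radial function, it satisfies $\frac12\Delta\phi+m\cdot\nabla\phi+(n-1)\|\Gamma\|\phi=0$. Put $A(r)=\int_0^rb$. While $\phi$ is positive, the flux

$$
r^{n-1}(\tfrac12\phi'+b\phi)=\tfrac12r^{n-1}e^{-2A}(e^{2A}\phi)'
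$$

increases from zero. Hence $e^{2A}\phi$ increases, and $\phi$ remains positive. Integrating this identity over $[r-1,r]$ gives $\phi(r)\ge cr^{1-n}$ for $r\ge2$. Consequently $\phi\ge c\|\Gamma\|^{n-1}$ everywhere.

By Itô's formula, $\phi(|Z_s|)\exp\big((n-1)\int_0^s\|\Gamma\|\big)$ is a nonnegative local martingale, so its expectation is at most one. This proves (A.6) with $\kappa=n-1$. ∎

### A.5 Proof of Theorem 5.2

*Step 1: covariance.* Let $t\ge1$ and $\xi=z/t$, and let $\bar x$ be the point of $[0,\ell]$ nearest to $z_1/t$. On the strand nearest in height to $\xi$, choose a unit segment $I$ whose horizontal projection contains $\bar x$. If $x\in S$ has $D=|x_1-\bar x|\ge2$, then

$$
|x-\xi|^2-|x'-\xi|^2\ge D^2-\tfrac54\qquad\text{for all }x'\in I.
$$

The arclength density of $\nu_{t,z}$ at $x$ is therefore at most $e^{-(D^2-5/4)/2}$. It follows that, for an absolute constant $C_0$,

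$$
\int|x-(\bar x,0)|^2\,d\nu_{t,z}\le C_0,\qquad\|\Gamma_t(z)\|\le C_0.
\tag{A.7}
$$

*Step 2: parts (i) and (ii).* The law $\nu$ is a $1$-Lipschitz image of the uniform law on an interval of length $3\ell+2$. Its log-Sobolev constant is $O(\ell^2)$. Gaussian convolution and the Holley–Stroock perturbation by $0\le J\le9/2$ preserve this order. The log-density is $-T\Phi_T-J$ up to a constant, and its Hessian is $O(T^2)$ by (A.7).

The optimal control is $\nabla\log h$, where

$$
h(t,z)=\int\mathbb E\exp\Big[-J\Big(\frac{z+(T-t)x+B_{T-t}}T\Big)\Big]\,\nu_{t,z}(dx)\ge e^{-9/2}.
$$

Differentiation gives $|\nabla h|\le\|\Gamma_t\|^{1/2}+C/T$, so this control belongs to $\mathcal U$. The bound on the discarded event follows from $\mathbb P(|B_T|/T\ge1/4)=e^{-T/32}$.

*Step 3: the update is small away from the connectors.* Let $u\in\mathcal U$, and start at any time $t\ge1$. While the horizontal coordinate of $\xi_s$ lies in $[0,\ell]$, its drift has size at most $(\sqrt{C_0}+\sqrt T)/s$. This integrates to less than $T/4$. Its noise has total variance at most one. Hence

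$$
\mathbb Q^u_{t,z}\big(\xi\text{ crosses horizontally a subinterval of }[0,\ell]\text{ of length }T-1\big)\le2e^{-T^2/32}.
\tag{A.8}
$$

On $S^{1/4}$, the gradient $\nabla J$ vanishes except within distance $1/4$ of the connectors. By (A.7) and (A.8),

$$
|\mathcal Tu(t,z)|\le Ce^{C_0T-T^2/32}\le1/T\qquad\text{if }t\ge1\text{ and }z_1/t\in[T,\ell-T].
$$

Every iterate and every fixed point therefore lies in $\mathcal U$ and is bounded by $1/T$ on this region.

*Step 4: the terminal law.* Let $u$ be such a control, and set

$$
A=[3T,\ell-3T]\times(-\tfrac12,\tfrac12).
$$

Condition on $Z_1=z$. All estimates below are uniform in $z$. If $z_1\notin[2T,\ell-2T]$, then (A.8) gives $\mathbb Q^u_{1,z}(\xi_T\in A)=o(1)$.

Otherwise, switch off the control when the horizontal coordinate leaves $[T,\ell-T]$. By (A.8), this changes the path law by $o(1)$ in total variation. By Girsanov's theorem, the resulting law has relative entropy at most $1/(2T)$ with respect to $\mathbb P_{1,z}$. It thus suffices to consider the base flow, for which

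$$
\xi_T=\frac{z+(T-1)X+B_{T-1}}T,\qquad X\sim\nu_{1,z}.
$$

By Step 1, the connectors have mass $o(1)$ under $\nu_{1,z}$. The three strands have weights proportional to $e^{-z_2-1/2}$, $1$ and $e^{z_2-1/2}$.

If $|z_2|\le T/4$, then $\xi_T\in A$ requires $X$ to lie on the middle strand, except with probability $o(1)$. If $|z_2|>T/4$, then with probability $1-o(1)$ the point $X$ lies on the outer strand with the sign of $z_2$, and $\xi_T\notin A$. In all cases,

$$
\mathbb Q^u(\xi_T\in A)\le\frac1{1+2e^{-1/2}}+o(1)<0.46.
$$

On the other hand, $\pi_T^{\mathrm a}(A)\to(1+2e^{-9/2})^{-1}>0.97$. This proves (iii). ∎
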